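# Stability of Adaptive-Lag Variance Estimation in Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online estimation of the Monte Carlo variance of a particle filter from a single run. The ALVar estimator of Mastrototaro and Olsson needs no tuning, because it decides from the run how many generations of the particle genealogy to trace. Its authors claimed, on numerical evidence, that this lag is stable in time and logarithmic in the number $N$ of particles. We prove the claim for the bootstrap filter under strong mixing, over an infinite horizon and in all moments. Under a regularity condition on the test functions, the estimation error is of order at most $\sqrt{\log N/N}$ uniformly in time. We show that some such condition is necessary.

## 1 INTRODUCTION

Particle filters (Gordon et al., 1993) are a standard tool for inference and learning in sequential latent variable models (Maddison et al., 2017; Naesseth et al., 2018). A model consists of an initial law $\eta_0$, positive potentials $G_t$, and Markov kernels $M_t(x,dy)=\mu_t(x,y)\,dy$ with positive densities relative to some reference measure. The filters $\pi_t$ and predictors $\eta_t$ are defined by
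$$\pi_t f=\eta_t(G_tf)/\eta_t(G_t),\qquad \eta_{t+1}=\pi_tM_{t+1}.$$
In a hidden Markov model, $G_t$ is the likelihood of the $t$-th observation.

The bootstrap filter draws $\xi_0^1,\dots,\xi_0^N$ independently from $\eta_0$. At time $t\ge1$, each particle $i$ independently selects a parent $A_t^i=j$ with probability $\omega_{t-1}^j\propto G_{t-1}(\xi_{t-1}^j)$, and then draws $\xi_t^i\sim M_t(\xi_{t-1}^j,\cdot)$. Write $\pi_t^N=\sum_i\omega_t^i\delta_{\xi_t^i}$ and $\eta_t^N=N^{-1}\sum_i\delta_{\xi_t^i}$. For a bounded test function $h_t$, the error $\sqrt N(\pi_t^Nh_t-\pi_th_t)$ is asymptotically normal (Del Moral and Guionnet, 1999; Chopin, 2004), with variance
$$\sigma_t^2=\sum_{r=0}^t v_{r,t},\qquad v_{r,t}=\eta_r(f_{r,t}^2),\qquad f_{r,t}=\frac{Q_{r,t}(h_t-\pi_th_t)}{\eta_r(Q_{r,t}1)}. \tag{1}$$
Here $Q_{t,t}f=G_tf$ and $Q_{r,t}f=G_r\,M_{r+1}Q_{r+1,t}f$. Error bars require an estimate of this intractable quantity.

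The usual estimators group the current particles by their ancestor in an earlier generation $m$, which we call the *anchor*. Let
$$S_{t,m}^a=\sqrt N\sum_{i\text{ descends from }(m,a)}\omega_t^i\big(h_t(\xi_t^i)-\pi_t^Nh_t\big),\qquad V_{t,m}=\sum_{a=1}^N (S_{t,m}^a)^2. \tag{2}$$
A recent anchor omits terms of (1), while an old anchor leaves too few groups. The adaptive-lag variance estimator (ALVar) of Mastrototaro and Olsson (2023) starts from $\tau_0=0$ and sets
$$\tau_t\in\mathop{\arg\max}_{\tau_{t-1}\le m\le t}V_{t,m},\qquad \lambda_t=t-\tau_t,\qquad \hat\sigma_t^2=V_{t,\tau_t}. \tag{3}$$
We allow ties to be broken in any way. Step $t$ takes $\mathcal O(N(\lambda_{t-1}+1))$ time and memory.

Nothing in (3) caps the lag $\lambda_t$. Mastrototaro and Olsson claim, and illustrate numerically, that the lags "stay stable over time and increase, on the average, only logarithmically with the number of particles". The use of ALVar as an online algorithm rests on this claim, but their analysis fixes $t$ and lets $N\to\infty$. Is the claim true, and does the estimator stay accurate when the filter runs forever?

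**Our contributions:** We answer both questions under the standard strong mixing assumption.

1. We prove that $\sup_t\mathbb E\lambda_t\le C_0\log N+C$, with tails that decay faster than any power (Theorem 1). The logarithmic order is sharp.
2. We prove that ALVar overestimates by at most $\mathcal O(\sqrt{\log N/N})$, uniformly in time. The bound is two-sided under a regularity condition (Theorem 2), which we verify for monotone state-space models. Without any such condition, ALVar can be inconsistent.
3. As a by-product, we show that a self-normalized form of the backward-sampling estimator of Janati et al. (2024) has time-uniform error $\mathcal O(N^{-1/2})$ (Theorem 3). It is more expensive, but needs no regularity condition.

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_F$ for the Euclidean, $\ell_1$ and Frobenius norms, and $|\cdot|_\infty$ for the largest absolute entry. For a function, vector or matrix, $\operatorname{osc}$ is the supremum minus the infimum. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Constants $c,C>0$, and those hidden in $\lesssim$, depend only on $p$ and on the constants in the assumptions. They never depend on $N$ or on time.

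Section 2 reviews earlier work, and Section 3 introduces our method of analysis. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All remaining proofs are in the supplement.

## 2 BACKGROUND AND RELATED WORK

Single-run variance estimators fall into three groups.

The first group traces the whole genealogy. Chan and Lai (2013) proved that $V_{t,0}$ is consistent for fixed $t$. Lee and Whiteley (2018) refined the estimator by studying pairs of lineages, and Du and Guyader (2021) treated adaptive algorithms. However, all lineages merge within order $N$ generations (Koskela et al., 2020; see also Jacob et al., 2015), after which $V_{t,0}=0$.

The second group truncates the genealogy. Olsson and Douc (2019) showed that, for a fixed lag $k$, the large-$N$ limit of $V_{t,t-k}$ has a bias that is geometrically small in $k$, uniformly in time. A good choice of $k$ depends on the unknown mixing rate, and ALVar was designed to remove this choice. The work of Mastrototaro and Olsson (2023) is the closest to ours. To our knowledge, the only earlier control of their lag comes from the merging time. That argument suggests a lag of order at most $N$, and hence a cost of order $N^2$ per step. Our bound gives $N\log N$.

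The third group averages over genealogies using backward weights. Janati et al. (2024) prove consistency and an $N^{-1/2}$ rate at fixed times, and report good long-run behavior in experiments. Variance estimation in sequential Monte Carlo is also the subject of the recent preprint arXiv:2612.13796.

Our proofs use three known tools: backward kernels (Del Moral et al., 2010; Janati et al., 2024), the expression of (2) through non-coalescing pairs (Lee and Whiteley, 2018), and square-function bounds for degenerate $U$-statistics (de la Peña and Giné, 1999). The new steps are an anti-concentration argument across consecutive times and a martingale bound that covers all old anchors at once.

## 3 METHOD

### 3.1 Motivation for a Backward Analysis

Concentration bounds alone cannot control the lag. Once $t-m$ exceeds a multiple of $\log N$, the estimators $V_{t,m}$ have almost the same target, so noise decides the maximizer in (3). We must prove that the noise makes old anchors lose often enough. This calls for a description of $V_{t,m}$ as a process in $m$, which we obtain by revealing the particle positions first and the genealogy afterwards.

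### 3.2 Backward Representation

Let $\mathcal P$ be the $\sigma$-field generated by all positions $\xi_t^i$, and define the stochastic matrices
$$B_t(i,j)=\frac{\omega_{t-1}^j\,\mu_t(\xi_{t-1}^j,\xi_t^i)}{\sum_l\omega_{t-1}^l\,\mu_t(\xi_{t-1}^l,\xi_t^i)}.$$
The following fact is standard.

**Proposition 1.** *Given $\mathcal P$, the parents $(A_t^i)_{t\ge 1,\,i\le N}$ are independent, and $A_t^i$ has law $B_t(i,\cdot)$.*

*Proof.* Given generation $0$, the joint density of positions and parents up to any time is $\prod_{t,i}\omega_{t-1}^{A_t^i}\mu_t(\xi_{t-1}^{A_t^i},\xi_t^i)$. The weights depend only on the positions, so each factor involves a single parent variable. ∎

Given $\mathcal P$, the vector $S_{t,t}$ is therefore a fixed collection of signed masses with sum zero. The masses move backward in time and add up when they meet:
$$S_{t,m-1}=\sum_aS_{t,m}^a\,e_{A_m^a}, \tag{4}$$
where $e_1,\dots,e_N$ is the standard basis.

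### 3.3 A Self-Normalized Estimator

Let $\varphi^\circ$ denote a matrix $\varphi$ with its diagonal set to zero. Define
$$\varphi_0=\mathbf 1\mathbf 1^{\mathsf T},\qquad \varphi_t=B_t\varphi_{t-1}^\circ B_t^{\mathsf T},\qquad \tilde\sigma_t^2=-\frac{S_{t,t}^{\mathsf T}\varphi_t^\circ S_{t,t}}{N^{-2}\,\mathbf 1^{\mathsf T}\varphi_t\mathbf 1}. \tag{5}$$
The recursion and the quadratic form are those of Janati et al. (2024). We replace their deterministic normalization by the random denominator. A step of (5) costs $\mathcal O(N^3)$ and requires the densities $\mu_t$. ALVar never evaluates these densities.

## 4 THEORETICAL GUARANTEE

### 4.1 Intuition Behind the Logarithmic Lag

This subsection is informal. As $m$ decreases, $V_{t,m}$ resembles a random walk with drift $v_{m,t}$ and steps of size $N^{-1/2}$. The drift decays geometrically in $t-m$, so it falls below the step size after $\mathcal O(\log N)$ generations.

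To reach a larger level $\ell$ from below, the lag must spend many steps near $\ell$. At each of these steps, an almost driftless walk must end above its starting point. The walks at different times are nearly uncorrelated, which makes this unlikely.

Over an infinite horizon, unlikely events do occur, and the random walk picture fails for lags of order $N$. We therefore also prove that the lag recovers from every state.

### 4.2 Stability and Accuracy

**Assumption 1.** For some $\kappa>1$ and all $t,x,x',y$, we have $G_t(x)\le\kappa G_t(x')$ and $\mu_t(x,y)\le\kappa\mu_t(x',y)$.

**Assumption 2.** For some $\underline v>0$ and all $t$, we have $\operatorname{osc}h_t\le1$ and $\operatorname{Var}_{\pi_t}(h_t)\ge\underline v$.

Assumption 1 is the usual strong mixing condition (Del Moral and Guionnet, 2001). It does not require stationarity. Assumption 2 rules out, for instance, constant test functions, for which all anchors tie. Put
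$$\rho=1-\kappa^{-4},\qquad C_0=2/\log(1/\rho).$$

**Theorem 1 (stability).** *Under Assumptions 1 and 2, for all $p\ge1$, $N\ge2$ and $\ell\ge C_0\log N$,*
$$\sup_{t\ge0}\mathbb P(\lambda_t\ge\ell)\lesssim\ell^{-p}.$$
*Consequently, $\sup_t\|\lambda_t\|_p\le C_0\log N+C$. The expected time and memory of each ALVar step are $\mathcal O(N\log N)$.*

Accuracy raises a separate issue. ALVar never recovers a generation that it has dropped, so a generation that is negligible now must not matter later.

**Assumption 3.** There are $\Lambda<\infty$ and $\varrho\in(0,1)$ such that $v_{r,t}\le\Lambda\varrho^{\,t-s}v_{r,s}$ for all $r\le s\le t$.

**Theorem 2 (accuracy).** *Let Assumptions 1 and 2 hold, and let $p\ge1$ and $N\ge 2$.*

*(a) $\sup_t\|(\hat\sigma_t^2-\sigma_t^2)_+\|_p\lesssim\sqrt{\log N/N}$.*

*(b) If Assumption 3 also holds, then*
$$\sup_{t\ge0}\|\hat\sigma_t^2-\sigma_t^2\|_p\lesssim\sqrt{\log N/N}.$$

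*(c) If instead $c_k:=\inf_rv_{r,r+k}>0$ for every $k\ge1$, then $\sup_t\|\hat\sigma_t^2-\sigma_t^2\|_p\to0$ as $N\to\infty$. If moreover $c_k\ge\gamma^k$ for some $\gamma\in(0,1)$, then*
$$\sup_{t\ge k_N}\mathbb P(\lambda_t<k_N)\to0,\qquad k_N=\Big\lfloor\frac{\log N}{4\log(1/\gamma)}\Big\rfloor .$$

**Remark.** Part (b) matches the bound that Lemma 7 gives for a deterministic lag chosen with knowledge of $\rho$. Part (c) shows that the order $\log N$ in Theorem 1 is attained. For example, take $G_t\equiv1$, a stationary symmetric chain on $\{\pm1\}$ with correlation $1/2$, and $h_t(x)=x/2$. Then $c_k=4^{-k-1}$.

**Theorem 3.** *Under Assumption 1, if $\operatorname{osc}h_t\le1$ for all $t$, then $\sup_t\|\tilde\sigma_t^2-\sigma_t^2\|_p\lesssim N^{-1/2}$ for all $p\ge1$ and $N\ge2$.*

## 5 EXAMPLES

Assumption 3 holds for the filter mean in monotone models.

**Proposition 2.** *Let Assumption 1 hold on a state space contained in $[0,1]$, and let $h_t(x)=x$. Suppose that, for all $t$,*

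- *$\mu_t(x,y)\mu_t(x',y')\ge\mu_t(x,y')\mu_t(x',y)$ whenever $x\le x'$ and $y\le y'$;*
- *$|M_tf(x)-M_tf(x')|\le L|x-x'|\sup|f|$ for all bounded $f$.*

*Then Assumption 3 holds with $\varrho=\rho^2$ and with $\Lambda$ depending only on $\kappa$ and $L$.*

The proposition covers a Gaussian autoregression with nonnegative coefficient, restricted to a compact interval, with any potentials that satisfy Assumption 1. Truncated stochastic volatility models with bounded observations are a special case.

Assumptions 1 and 2 alone do not imply consistency, even at a fixed time.

**Proposition 3.** *There is a four-state model that satisfies Assumptions 1 and 2 and has*
$$\liminf_{N\to\infty}\mathbb P\big(\hat\sigma_2^2\le\sigma_2^2-1/128\big)>0.$$

In this model $v_{0,1}=0<v_{0,2}$. ALVar drops generation $0$ with positive probability one step before it is needed.

## 6 DISCUSSION

We have shown that the ALVar lag is of logarithmic order uniformly over an infinite horizon. We have also identified the source of any additional error, which is the irreversible loss of generations that matter later.

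Our results cover bounded test functions and multinomial resampling at every step. Auxiliary filters and adaptive resampling remain open. So do non-compact models, where the entries of $B_t$ are no longer comparable to $1/N$. The Lyapunov methods of arXiv:2612.36283 may be useful there. We have not optimized the constants.

---

# Supplementary Materials

Section A outlines the argument and Section B collects the technical lemmas. Section C proves Theorem 1, Section D proves Theorems 2 and 3, and Section E treats the examples.

## A PROOF SKETCH OF THE MAIN THEOREM

Set
$$\ell_0=\lceil C_0\log N\rceil,\qquad \ell_1=\lfloor N^{1/8}/2\rfloor.$$
Lemma 5 shows that an upward passage through a level $\ell\in[\ell_0,\ell_1]$ at a given time has probability smaller than any power of $1/\ell$. Lemma 6 shows that, whatever the past, the lag is below $\ell_0$ after $N^2$ further steps with probability at least $cN^{-1/2}$. Thus the lag returns below $\ell_0$ in polynomial time, while it needs superpolynomial time to escape beyond $\ell_1$. Comparing the two times gives a bound that is uniform in $t$.

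Let $\mathcal F_t$ be generated by the positions and parents up to time $t$, with $\mathcal F_{-1}$ trivial. Let
$$\mathcal G_m=\mathcal P\vee\sigma(A_r^i:r>m,\ i\le N).$$
These $\sigma$-fields grow as $m$ decreases, and $S_{t,m}$ is $\mathcal G_m$-measurable.

We write $Z=O_L(a)$ if $\|Z\|_p\lesssim a$ for every finite $p$. When we work conditionally on $\mathcal P$, norms and $O_L$ refer to the conditional law. The constants do not depend on the positions, so these bounds also hold unconditionally.

We may assume that $N$ exceeds a large constant $N_0$. For $N\le N_0$, the errors in Theorems 2 and 3 are deterministically bounded. Theorem 1 for such $N$ is treated at the end of Section C.

## B TECHNICAL SUPPLEMENT

### B.1 Standard Facts

For martingale differences $d_i$ in a Hilbert space and $p\ge2$, the inequality of Burkholder (1988), followed by Minkowski's inequality, gives
$$\Big\|\sum_i d_i\Big\|_p\le(p-1)\Big\|\Big(\sum_i|d_i|^2\Big)^{1/2}\Big\|_p\le(p-1)\Big(\sum_i\|d_i\|_p^2\Big)^{1/2}. \tag{6}$$
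We also use the implication
$$\mathbb EX=0,\quad \mathbb EX^2\gtrsim u^2,\quad \mathbb EX^4\lesssim u^4\quad\Longrightarrow\quad\mathbb P(X\le-cu)\ge c. \tag{7}$$
Indeed, Hölder's inequality gives $\mathbb EX_-=\mathbb E|X|/2\gtrsim u$, and the Paley–Zygmund inequality applies to $X_-$.

Assumption 1 gives $\kappa^{-1}\le N\omega_t^i\le\kappa$ and $\kappa^{-2}\le NB_t(i,j)\le\kappa^2$. Hence, for vectors $g$ and matrices $\psi$,
$$\operatorname{osc}(B_tg)\le\rho\operatorname{osc}g,\qquad \operatorname{osc}(B_t\psi B_t^{\mathsf T})\le\rho\operatorname{osc}\psi. \tag{8}$$
From (2),
$$\mathbf 1^{\mathsf T}S_{t,m}=0,\qquad |S_{t,m}|_1\le\sqrt N,\qquad |S_{t,t}|_\infty\le\kappa/\sqrt N. \tag{9}$$

Put $q_{r,t}=Q_{r,t}1/\eta_r(Q_{r,t}1)\in[\kappa^{-2},\kappa^2]$ and $P_{r,t}f=Q_{r,t}f/Q_{r,t}1$. The kernel $P_{r,t}$ is the product, over $r<j\le t$, of the Markov kernels
$$R_j(x,dy)\propto\mu_j(x,y)\,Q_{j,t}1(y)\,dy.$$
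These satisfy $R_j(x,\cdot)\ge\kappa^{-2}R_j(x',\cdot)$. Since $f_{r,t}=q_{r,t}(P_{r,t}h_t-\pi_th_t)$ and $\eta_rf_{r,t}=0$, we get
$$\operatorname{osc}(P_{r,t}f)\le\rho^{t-r}\operatorname{osc}f,\qquad |f_{r,t}|\le\kappa^2\rho^{t-r}. \tag{10}$$

Let $\nu_t$ be the law of $\xi_t^i$ given $\mathcal F_{t-1}$. Then $\nu_t\ge\kappa^{-1}\eta_t\ge\kappa^{-2}\pi_t$. Under Assumption 2, the empirical variance of $(h_t(\xi_t^i))_i$ thus has conditional mean at least $\underline v/(2\kappa^2)$. Also, $V_{t,t}$ is at least $\kappa^{-2}$ times this empirical variance. With $v_*=\underline v/(4\kappa^4)$, the bounded differences inequality yields
$$\mathbb P(V_{t,t}<v_*\mid\mathcal F_{t-1})\le e^{-cN}. \tag{11}$$

The next lemma is the usual telescoping bound (Del Moral and Guionnet, 2001). Let $\xi^i_{m|t}$ be the position of the generation-$m$ ancestor of particle $(t,i)$.

**Lemma 1.** *(i) Both $(\pi_t^N-\pi_t)f$ and $(\eta_t^N-\eta_t)f$ are $O_L(N^{-1/2}\operatorname{osc}f)$.*

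*(ii) If $|f|,|g|\le1$ and the function $g$ is $\mathcal F_{m-1}$-measurable, then*
$$\sum_i\omega_t^i\,g(\xi^i_{m|t})f(\xi_t^i)=\frac{\nu_m(g\,Q_{m,t}f)}{\nu_m(Q_{m,t}1)}+O_L\Big(\frac{t-m+1}{\sqrt N}\Big).$$

*Proof.* Let $Z_{m-1}$ be the ratio on the right. For $m\le r\le t$, let
$$Z_r=\frac{\sum_iq_{r,t}(\xi_r^i)\,g(\xi^i_{m|r})\,P_{r,t}f(\xi_r^i)}{\sum_iq_{r,t}(\xi_r^i)}.$$
Then $Z_t$ is the left side of (ii). Given $\mathcal F_{r-1}$, the variables
$$q_{r,t}(\xi_r^i)\big[g(\xi^i_{m|r})P_{r,t}f(\xi_r^i)-Z_{r-1}\big]$$
are independent and bounded. They are centered, by definition when $r=m$ and by $Q_{r-1,t}=G_{r-1}M_rQ_{r,t}$ when $r>m$. The denominator of $Z_r$ is at least $N\kappa^{-2}$. So (6) gives $Z_r-Z_{r-1}=O_L(N^{-1/2})$, which proves (ii).

For $g=1$ and $m=0$, (10) improves this to $O_L(\rho^{t-r}N^{-1/2}\operatorname{osc}f)$, which proves (i) for $\pi_t^N$. The bound for $\eta_t^N$ follows because generation $t\ge1$ is an independent sample from $\pi_{t-1}^NM_t$, and generation $0$ is one from $\eta_0$. ∎

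### B.2 One Backward Step

Let $\zeta_a=e_{A_m^a}-B_m(a,\cdot)^{\mathsf T}$. Given $\mathcal G_m$, these vectors are independent and centered. Uniformly in $a$ and $b$, including $a=b$,
$$\langle\zeta_a,\zeta_b\rangle=\mathbb 1\{A_m^a=A_m^b\}+\mathcal O(1/N). \tag{12}$$
For a $\mathcal G_m$-measurable matrix $K$, define
$$U_m(K)=\sum_{a\ne b}K_{ab}\langle\zeta_a,\zeta_b\rangle.$$

**Lemma 2.** *Conditionally on $\mathcal G_m$, the variable $U_m(K)$ is centered, and*
$$\|U_m(K)\|_p\lesssim\frac{|K|_F}{\sqrt N}+|K|_\infty,\qquad \mathbb E\,U_m(SS^{\mathsf T})^2\ge\frac cN\,|S|^2\big(|S|^2-|S|_\infty^2\big).$$

*Proof.* We may take $K$ symmetric and $p=2q$ with $q$ an integer. Put $d_{ab}=K_{ab}\langle\zeta_a,\zeta_b\rangle$. The sums $\sum_{b<a}d_{ab}$ are martingale differences as $a$ increases. The vector of these sums equals $\sum_b(d_{ab}\mathbb 1\{a>b\})_a$, which is a sum of vector martingale differences as $b$ decreases. Two applications of (6), followed by (12), give
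$$\|U_m(K)\|_p\lesssim\Big\|\sum_{a\ne b}d_{ab}^2\Big\|_q^{1/2}\lesssim\|T\|_q^{1/2}+\frac{|K|_F}N,\qquad T=\sum_{a\ne b}K_{ab}^2\mathbb 1\{A_m^a=A_m^b\}.$$

Expand $T^q$ over sequences of $q$ edges $(a,b)$. Call an edge *new* if its endpoints are not connected by earlier edges. If a sequence has $n$ new edges, then all its indicators equal one with probability at most $(\kappa^2/N)^n$. At each position in the sequence, at most $4q^2$ possible edges are not new. Therefore
$$\mathbb ET^q\le\big(\kappa^2|K|_F^2/N+4q^2|K|_\infty^2\big)^q,$$
which proves the upper bound.

For the lower bound, the variables $\langle\zeta_a,\zeta_b\rangle$ with $a<b$ are orthogonal. Each has second moment at least $c/N$, by (12) and $\mathbb P(A_m^a=A_m^b)\ge\kappa^{-2}/N$. Finally, $\sum_{a\ne b}(S^aS^b)^2\ge|S|^4-|S|^2|S|_\infty^2$. ∎

Define
$$\varepsilon_k=\rho^k+N^{-1/2},\qquad w_{s,m}=B_m^{\mathsf T}S_{s,m},\qquad D_{s,m}=U_m(S_{s,m}S_{s,m}^{\mathsf T}).$$
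As $m$ decreases, the $D_{s,m}$ are martingale differences.

**Lemma 3.** *Let $0\le s-m\le N^{1/8}$ and $0\le s'-m\le N^{1/8}$, with $m\ge1$ in (ii) and (iii). Conditionally on $\mathcal P$:*

*(i) $|S_{s,m}|_\infty=O_L(N^{-1/3})$ and $V_{s,m}=O_L(1)$.*

*(ii) $|w_{s,m}|=O_L(\varepsilon_{s-m})$ and $U_m(S_{s,m}S_{s',m}^{\mathsf T})=O_L(N^{-1/2})$.*

*(iii) The increment $\langle S_{s,m-1},S_{s',m-1}\rangle-\langle S_{s,m},S_{s',m}\rangle$ equals*
$$U_m(S_{s,m}S_{s',m}^{\mathsf T})+\langle w_{s,m},w_{s',m}\rangle+O_L\big(N^{-1/2}(\varepsilon_{s-m}+\varepsilon_{s'-m})\big).$$

*(iv) $(V_{s,s}-V_{s,m})_+=O_L(N^{-3/8})$ and $\langle S_{s,m},S_{s',m}\rangle=O_L(\rho^{|s-s'|}+N^{-3/8})$.*

*Proof.* Write $k=s-m$.

*Largest mass.* Let $n_a$ be the number of descendants of $(m,a)$ in generation $s$. Then $\sum_an_a^q$ counts the $q$-tuples of particles with a common ancestor in generation $m$. Reveal their lineages one at a time. A lineage from a new starting point joins one of $j$ revealed lineages with probability at most $jk\kappa^2/N$. Hence
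$$\mathbb E\sum_an_a^q\le N\prod_{j=1}^{q-1}j(1+k\kappa^2).$$
For $q\ge24$ this gives $\|\max_an_a\|_q\lesssim N^{1/24+1/8}$. By (9), $|S_{s,m}|_\infty=O_L(N^{-1/3})$.

*Linear functionals.* Fix $p\ge2$ and let $\alpha_m=1+\max_{m\le r\le s}\|V_{s,r}\|_p$. For a $\mathcal P$-measurable vector $g$, set $g_m=g$ and $g_r=B_rg_{r-1}$. By (4),
$$\langle S_{s,m},g\rangle=\langle S_{s,s},g_s\rangle+\sum_{r=m+1}^s\sum_aS_{s,r}^a\big(g_{r-1}(A_r^a)-g_r(a)\big).$$
The first term is at most $\sqrt N\rho^k\operatorname{osc}g$ in absolute value, by (8) and (9). By (6), the $r$-th inner sum has $L^{2p}$ norm $\lesssim\sqrt{\alpha_m}\,\rho^{r-1-m}\operatorname{osc}g$. Thus
$$\|\langle S_{s,m},g\rangle\|_{2p}\lesssim\sqrt{\alpha_mN}\,\varepsilon_k\operatorname{osc}g. \tag{13}$$
Taking $g=B_m(\cdot,j)$ gives
$$\|w_{s,m}^j\|_{2p}\lesssim\sqrt{\alpha_m/N}\,\varepsilon_k,\qquad \big\||w_{s,m}|^2\big\|_p\lesssim\alpha_m\varepsilon_k^2. \tag{14}$$

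*Increments.* Abbreviate $S=S_{s,m}$, $w=w_{s,m}$ and $z=\sum_aS^a\zeta_a$, so that $S_{s,m-1}=w+z$. Use primes for the quantities at time $s'$. By (12), the increment in (iii) equals
$$U_m(SS'^{\mathsf T})+\langle w,w'\rangle+\langle w,z'\rangle+\langle z,w'\rangle+\mathcal O(|S||S'|/N). \tag{15}$$
Given $\mathcal G_m$, (6) bounds the $L^p$ norm of $\langle w,z'\rangle$ by $C|S'|(N^{-1}\sum_j|w^j|^p)^{1/p}$. Hence
$$\|\langle w,z'\rangle\|_p\lesssim\big\||S'|\big\|_{2p}\max_j\|w^j\|_{2p}. \tag{16}$$
For $s'=s$, Lemma 2, the bound on the largest mass, and (14)–(16) yield
$$\alpha_{m-1}\le\alpha_m\big(1+C\varepsilon_k^2+CN^{-1/2}\big).$$
Since $\alpha_s\lesssim1$ and $\sum_{k\le N^{1/8}}(\varepsilon_k^2+N^{-1/2})\lesssim1$, we obtain $\alpha_m\lesssim1$. This completes (i). Inserting it into Lemma 2 and (14)–(16) proves (ii) and (iii).

*Proof of (iv).* Since $|w|^2\ge0$, the negative part of each increment of $V_{s,\cdot}$ is $O_L(N^{-1/2})$. Summing at most $N^{1/8}$ of them proves the first claim. For the second, the case $s=s'$ is (i), so let $s<s'$. By (13) with $g=S_{s,s}$, we have $\langle S_{s,s},S_{s',s}\rangle=O_L(\varepsilon_{s'-s})$. By (ii) and (iii), the subsequent increments are $O_L(N^{-1/2}+\varepsilon_j\varepsilon_{j+s'-s})$ for $0\le j<k$. Their sum is $O_L(N^{-3/8}+\rho^{s'-s})$. ∎

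### B.3 A Martingale for Old Anchors

Fix $m_0\le m_2\le t$ with $t-m_2\le N^{1/8}$. The distance $m_2-m_0$ is unrestricted. Run the recursion in (5) from $\varphi_{m_0}=\mathbf 1\mathbf 1^{\mathsf T}$, and put
$$\Phi_m=-S_{t,m}^{\mathsf T}\varphi_m^\circ S_{t,m},\qquad\theta=|\varphi_{m_2}|_\infty>0.$$

**Lemma 4.** *(i) $\Phi_m=\mathbb E[V_{t,m_0}\mid\mathcal G_m]$ for $m_0\le m\le t$.*

*(ii) $\Phi_m\ge(1-C/N)\,\theta V_{t,m}$ for $m_0\le m\le m_2$.*

*(iii) $\Phi_{m_2}\le\theta(V_{t,m_2}+H)$, where $H\ge0$ is $\mathcal G_{m_2}$-measurable and $\mathbb E[H\mid\mathcal P]\lesssim\rho^{t-m_2}+1/N$. If $m_2=m_0$, then $H=0$.*

*(iv) Every entry of $\varphi_t$ lies between $(1-C(t-m_2+1)/N)\,\theta$ and $\theta$.*

*Proof.* Work conditionally on $\mathcal P$. Let $\Gamma_m(a,b)$ be the probability that $(m,a)$ and $(m,b)$ have the same ancestor in generation $m_0$. The matrix $\Gamma_m$ has unit diagonal. It is positive semidefinite, being the expectation of a Gram matrix. For $m>m_0$, it agrees with $B_m\Gamma_{m-1}B_m^{\mathsf T}$ off the diagonal. By induction,
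$$\varphi_m^\circ=\mathbf 1\mathbf 1^{\mathsf T}-\Gamma_m\quad(m\ge m_0),\qquad \varphi_m=\mathbf 1\mathbf 1^{\mathsf T}-B_m\Gamma_{m-1}B_m^{\mathsf T}\quad(m>m_0).$$
The masses sum to zero, so $\Phi_m=S_{t,m}^{\mathsf T}\Gamma_mS_{t,m}$, which is (i). For the same reason,
$$\Phi_m=\sum_a(S_{t,m}^a)^2\varphi_m(a,a)-S_{t,m}^{\mathsf T}\varphi_mS_{t,m},\qquad S_{t,m}^{\mathsf T}\varphi_mS_{t,m}\le0. \tag{17}$$

Let $\theta_m$ be the smallest entry of $\varphi_m$, and let $\beta=\kappa^2/N$. Since $\sum_jB_m(a,j)B_m(b,j)\le\beta$, the recursion and (8) give
$$|\varphi_m|_\infty\le|\varphi_{m-1}|_\infty,\qquad\theta_m\ge(1-\beta)\theta_{m-1},$$
$$\operatorname{osc}\varphi_m\le(\rho+\beta)\operatorname{osc}\varphi_{m-1}+\beta\theta_{m-1}.$$
The ratio $o_m=\operatorname{osc}\varphi_m/\theta_m$ therefore satisfies $o_{m_0}=0$ and
$$o_m\le\frac{(\rho+\beta)o_{m-1}+\beta}{1-\beta}.$$
For large $N$ this implies $o_m\lesssim1/N$ for all $m$. Statement (iv) follows. So does $\theta_m\ge(1-C/N)\theta$ for $m\le m_2$, which together with (17) proves (ii).

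For (iii), let $\psi_{m_2}=-\varphi_{m_2}/\theta$ and $H=S_{t,m_2}^{\mathsf T}\psi_{m_2}S_{t,m_2}$. By (9) and (17), only the bound on $\mathbb EH$ remains. Put $\psi_m=B_m\psi_{m-1}B_m^{\mathsf T}$ for $m>m_2$, so that $\operatorname{osc}\psi_m\lesssim\rho^{m-m_2}/N$. Independence of the parents gives
$$\mathbb E\big[S_{t,m-1}^{\mathsf T}\psi_{m-1}S_{t,m-1}\mid\mathcal G_m\big]\le S_{t,m}^{\mathsf T}\psi_mS_{t,m}+V_{t,m}\operatorname{osc}\psi_{m-1}.$$
Iterating up to $m=t$, and using (9) and Lemma 3(i), we get
$$\mathbb EH\le N\operatorname{osc}\psi_t+\sum_{m=m_2+1}^t\mathbb E V_{t,m}\operatorname{osc}\psi_{m-1}\lesssim\rho^{t-m_2}+1/N.\qquad∎$$

## C PROOF OF THEOREM 1

For an integer $\ell\in[\ell_0,\ell_1]$ and $t\ge\ell$, set
$$J=\lfloor\ell^{1/4}\rfloor,\quad\mathcal T=\{t-J+1,\dots,t\},\quad m_1=t-\lfloor\ell/2\rfloor,\quad m_2=t-\ell,\quad u=\sqrt{\ell/N}.$$
If $s\in\mathcal T$ and $m_2-J\le m\le m_1$, then $\ell/4\le s-m\le N^{1/8}$. By the choice of $C_0$, this gives $\varepsilon_{s-m}\le2N^{-1/2}$. Define
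$$X_s=\sum_{m_2<m\le m_1}D_{s,m}.$$
Conditionally on $\mathcal P$, Lemma 3 and (6) give
$$V_{s,m_2}-V_{s,m_1}=X_s+O_L(u^2),\qquad\mathbb EX_s=0,\qquad X_s=O_L(u). \tag{18}$$
If the positions satisfy $V_{s,s}\ge v_*$, then Lemma 3(i) and (iv) show that $V_{s,m}-|S_{s,m}|_\infty^2\ge v_*-O_L(N^{-3/8})$. Lemma 2 then gives
$$\sum_{m_2<m\le m_1}\mathbb E[D_{s,m}^2\mid\mathcal G_m]\ge cu^2-O_L(u^2N^{-3/8}). \tag{19}$$

### C.1 Upward Passages Are Rare

**Lemma 5.** *The event $E_{t,\ell}=\{\lambda_{t-J}\le\ell\le\lambda_t\}$ satisfies $\mathbb P(E_{t,\ell})\lesssim\ell^{-p}$ for every $p$.*

*Proof.* By (11), at the cost of probability $Je^{-cN}\lesssim\ell^{-p}$, we may fix positions with $V_{s,s}\ge v_*$ for all $s\in\mathcal T$. We work conditionally on these positions. Sums over $s$ range over $\mathcal T$.

*Step 1: on $E_{t,\ell}$, all the $X_s$ are almost nonnegative.* Let $Y_s$ be the maximum of $|V_{s,m}-V_{s,m_1}-X_s|$ over $\max(m_2-J,0)\le m\le m_2$. By (18) and Lemma 3,
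$$Y_s=O_L(u^2+JN^{-1/2})=O_L(u/J).$$
The anchors are nondecreasing, so on $E_{t,\ell}$ we have $m_2-J\le\tau_s\le m_2$ for all $s\in\mathcal T$. The anchor $m_1$ is then admissible in (3), and hence $V_{s,\tau_s}\ge V_{s,m_1}$. This gives $X_s\ge-Y_s$, and therefore $|X_s|\le X_s+2Y_s$. Thus, on $E_{t,\ell}$,
$$\sum_sX_s^2\le\max_s|X_s|\,\Big(\Big|\sum_sX_s\Big|+2\sum_sY_s\Big). \tag{20}$$

*Step 2: different times are nearly orthogonal.* Fix $m\in(m_2,m_1]$ and $\mathcal G_m$-measurable coefficients $b_s$. Then $\sum_sb_sD_{s,m}=U_m(K)$ with $K=\sum_sb_sS_{s,m}S_{s,m}^{\mathsf T}$. We have
$$|K|_F^2=\sum_{s,s'}b_sb_{s'}\langle S_{s,m},S_{s',m}\rangle^2\le\sum_sb_s^2\sum_{s'}\langle S_{s,m},S_{s',m}\rangle^2,$$
and each inner sum is $O_L(1)$ by Lemma 3(iv). Also $|K|_\infty\le\sum_s|b_s||S_{s,m}|_\infty^2$, where $|S_{s,m}|_\infty^2=O_L(N^{-2/3})$. Since $\sqrt J\le N^{1/6}$, Lemma 2 and Hölder's inequality give, for $p\ge2$,
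$$\Big\|\sum_sb_sD_{s,m}\Big\|_p\lesssim N^{-1/2}\Big(\sum_s\|b_s\|_{2p}^2\Big)^{1/2}. \tag{21}$$

Take $b_s=1$ and apply (6) in $m$. This yields $\sum_sX_s=O_L(\sqrt J\,u)$. Moreover,
$$\max_s|X_s|\le\Big(\sum_sX_s^4\Big)^{1/4}=O_L(J^{1/4}u).$$
So the right side of (20) is $O_L(J^{3/4}u^2)$.

*Step 3: the left side of (20) is large.* With $m$ and $r$ ranging over $(m_2,m_1]$, expand
$$\sum_sX_s^2=\sum_m\sum_sD_{s,m}^2+2\sum_m\sum_s\Big(\sum_{r>m}D_{s,r}\Big)D_{s,m}.$$
The second term is a sum of martingale differences in $m$. Apply (21) with $b_s=\sum_{r>m}D_{s,r}=O_L(u)$, and then (6). This shows that the second term is $O_L(\sqrt J\,u^2)$.

In the first term, replace each $D_{s,m}^2$ by its conditional expectation given $\mathcal G_m$. By (6), the error is $O_L(\sqrt\ell\,J/N)=O_L(u^2)$. Now (19) gives
$$\sum_sX_s^2\ge cJu^2-O_L(\sqrt J\,u^2).$$

Combining the three steps, on $E_{t,\ell}$ a variable of size $O_L(J^{3/4}u^2)$ is at least $cJu^2$. By Markov's inequality, this has probability $\lesssim J^{-q/4}$ for every $q$. Take $q=16p$. ∎

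### C.2 The Lag Recovers from Every State

**Lemma 6.** *For $0\le T\le t$,*
$$\mathbb P\big(\lambda_s\ge\ell_0\text{ for all }s\in[t-T,t]\big)\le\exp\big(-cN^{-1/2}\lfloor T/N^2\rfloor\big).$$

*Proof.* Let $t\ge N^2$, take $\ell=\ell_0$ in the notation above, and put $m_0=t-N^2$. Let $\mathcal R_t\in\mathcal F_t$ be the event that

- $V_{t,m}<V_{t,m_1}$ for all $m_0\le m\le m_2$, and
- all particles of generation $t$ have the same ancestor in generation $m_0$.

On $\mathcal R_t$ we have $V_{t,m}=0$ for $m\le m_0$. So every anchor $m\le m_2$ is strictly worse than $m_1$. Whatever the value of $\tau_{t-1}$, it follows that $\lambda_t<\ell_0$.

Fix positions with $V_{t,t}\ge v_*$. By (7), (18) and (19), we have $\mathbb P(X_t\le-cu\mid\mathcal P)\ge c$. The remainder in (18) and the variable $H$ of Lemma 4 both have conditional $L^1$ norm $\mathcal O(u^2)$, and $u\to0$ as $N\to\infty$. Also $V_{t,m_1}=O_L(1)$. By Markov's inequality, there are constants $c',C'$ such that the $\mathcal G_{m_2}$-measurable event
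$$V_{t,m_2}+H\le V_{t,m_1}-c'u,\qquad V_{t,m_1}\le C' \tag{22}$$
has conditional probability at least $c'$.

On (22), we have $V_{t,m_1}>0$. Apply the maximal inequality to the nonnegative martingale $\Phi_{m_2},\Phi_{m_2-1},\dots,\Phi_{m_0}$. By Lemma 4,
$$\mathbb P\Big(\max_{m_0\le m\le m_2}V_{t,m}\ge V_{t,m_1}\,\Big|\,\mathcal G_{m_2}\Big)\le\frac{V_{t,m_2}+H}{(1-C/N)V_{t,m_1}}\le\frac{1-c'u/C'}{1-C/N}\le1-cN^{-1/2}.$$

Two distinct lineages merge in each backward step with probability at least $\kappa^{-2}/N$. The second requirement in $\mathcal R_t$ thus fails with conditional probability at most $N^2e^{-N/\kappa^2}$. Hence $\mathbb P(\mathcal R_t\mid\mathcal P)\ge cN^{-1/2}$ on $\{V_{t,t}\ge v_*\}$.

Given $\mathcal P$, the event $\mathcal R_t$ depends only on the parents $A_r^i$ with $r>m_0$. By Proposition 1, further conditioning on $\mathcal F_{m_0}$ does not change its probability. Together with (11), this gives
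$$\mathbb P(\mathcal R_t\mid\mathcal F_{t-N^2})\ge cN^{-1/2}.$$
Applying this bound at the times $t-jN^2$, for $0\le j<\lfloor T/N^2\rfloor$, proves the lemma. ∎

### C.3 Completion of the Proof

Let $F(\ell)=\sup_t\mathbb P(\lambda_t\ge\ell)$. It suffices to consider integers $\ell\ge\ell_0$. Recall that $\lambda_t\le t$ and $\lambda_t\le\lambda_{t-1}+1$.

*The level $\ell_1$.* By Lemma 6, outside an event of probability $\exp(-cN^{3/2})$, there is a time $s\in[t-N^4,t]$ with $\lambda_s<\ell_0$. If $t\le N^4$, we can simply take $s=0$. Suppose also that $\lambda_t\ge\ell_1$, and let $t'$ be the first time after $s$ with $\lambda_{t'}\ge\ell_1$. Then $t'-s>\ell_1-\ell_0\ge\ell_1^{1/4}$, so $E_{t',\ell_1}$ occurs. A union bound over $t'$ and Lemma 5 give, for every $q$,
$$F(\ell_1)\lesssim\exp(-cN^{3/2})+N^4\ell_1^{-q}.$$
Since $q$ is arbitrary, $F(\ell_1)\lesssim N^{-4p}$. This proves the theorem for $\ell_1\le\ell\le N^4$.

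*Lower levels.* For $\ell_0\le\ell<\ell_1$, we have
$$\{\lambda_t\ge\ell\}\subset E_{t,\ell}\cup\{\lambda_{t-J}\ge\ell+1\}.$$
By Lemma 5, $F(\ell)\le C\ell^{-p-1}+F(\ell+1)$. Summing up to $\ell_1$ gives $F(\ell)\lesssim\ell^{-p}$.

*Higher levels.* If $\lambda_t\ge\ell>N^4$, then $\lambda_s\ge\ell/2\ge\ell_0$ throughout $[t-\ell/2,t]$. Lemma 6 gives
$$F(\ell)\le\exp(-c\ell N^{-5/2})\le\exp(-c\ell^{3/8}).$$

*Small populations.* Let $2\le N\le N_0$. By (11) and Proposition 1, given $\mathcal F_{t-1}$, there is probability at least $c$ that $V_{t,t}>0$ and all particles choose the same parent. In that case $\lambda_t=0$. Hence $F$ decays geometrically.

Integrating the tail bounds gives $\|(\lambda_t-C_0\log N)_+\|_p\lesssim1$. ∎

## D PROOFS OF THEOREMS 2 AND 3

Write $\sigma_{m,t}^2=\sum_{r=m}^tv_{r,t}$.

**Lemma 7.** *For $1\le\ell\le N^{1/8}$, with maxima taken over $\max(t-\ell,0)\le m\le t$,*
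$$\max_m\Big|V_{t,m}-\sigma_{m,t}^2-\sum_{r=m+1}^tD_{t,r}\Big|=O_L(N^{-1/2}),\qquad \max_m|V_{t,m}-\sigma_{m,t}^2|=O_L(\sqrt{\ell/N}).$$

*Proof.* By Lemma 1(i),
$$V_{t,t}=\frac{\eta_t^N\big(q_{t,t}^2(h_t-\pi_t^Nh_t)^2\big)}{\eta_t^N(q_{t,t})^2}=v_{t,t}+O_L(N^{-1/2}).$$
For $m\ge1$, let $k=t-m$ and
$$g_j(y)=\frac{N\omega_{m-1}^j\,\mu_m(\xi_{m-1}^j,y)}{\sum_l\omega_{m-1}^l\,\mu_m(\xi_{m-1}^l,y)}\le\kappa^2.$$
This function is $\mathcal F_{m-1}$-measurable. It satisfies $g_j(y)\nu_m(dy)=N\omega_{m-1}^jM_m(\xi_{m-1}^j,dy)$ and
$$\sqrt N\,w_{t,m}^j=\sum_i\omega_t^i\,g_j(\xi^i_{m|t})\big(h_t(\xi_t^i)-\pi_t^Nh_t\big).$$
Replace $\pi_t^Nh_t$ by $\pi_th_t$ using Lemma 1(i), and then apply Lemma 1(ii). This gives
$$\sqrt N\,w_{t,m}^j=\frac{f_{m-1,t}(\xi_{m-1}^j)}{\eta_{m-1}^N(q_{m-1,t})}+O_L\Big(\frac{k+1}{\sqrt N}\Big).$$
The denominator is at least $\kappa^{-2}$ and equals $1+O_L(N^{-1/2})$. Square, average over $j$, and use (10) and Lemma 1(i) to obtain
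$$|w_{t,m}|^2=v_{m-1,t}+O_L\Big(\frac{(k+1)\rho^k}{\sqrt N}+\frac{(k+1)^2}N\Big).$$
Insert this into Lemma 3(iii) with $s=s'=t$. The errors, summed over $k\le N^{1/8}$, are $O_L(N^{-1/2})$. This proves the first claim. The second follows from Doob's inequality, (6) and $D_{t,r}=O_L(N^{-1/2})$. ∎

**Proof of Theorem 2.** With $\tau_{-1}=0$, let
$$\Delta_s=\max_{\tau_{s-1}\le m\le s}|V_{s,m}-\sigma_{m,s}^2|.$$
By (9) and (10), $\Delta_s\lesssim N$ always. For $s\ge 1$, split according to whether $\lambda_{s-1}$ is below $\ell_0$, lies in an interval $[2^j\ell_0,2^{j+1}\ell_0)$ with $2^j\ell_0\le\ell_1$, or exceeds $\ell_1$. Hölder's inequality, Lemma 7 and Theorem 1 give
$$\|\Delta_s\|_p\lesssim\sqrt{\frac{\ell_0}N}+\sum_{j\ge0}\sqrt{\frac{2^{j+1}\ell_0}N}\,F(2^j\ell_0)^{1/(2p)}+NF(\ell_1)^{1/p}\lesssim\sqrt{\frac{\log N}N}. \tag{23}$$
For $s=0$ the same bound follows directly from Lemma 7.

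Let $b_t=\sum_{r<\tau_t}v_{r,t}\ge0$. Then $|\hat\sigma_t^2-\sigma_t^2+b_t|\le\Delta_t$, which proves (a). It remains to bound $b_t$. The rule (3) ensures that $V_{s,\tau_s}\ge V_{s,\tau_{s-1}}$, and therefore
$$\sum_{\tau_{s-1}\le r<\tau_s}v_{r,s}\le2\Delta_s. \tag{24}$$

Under Assumption 3, it follows that
$$b_t=\sum_{s=1}^t\ \sum_{\tau_{s-1}\le r<\tau_s}v_{r,t}\le2\Lambda\sum_{s=1}^t\varrho^{\,t-s}\Delta_s.$$
With (23), this proves (b).

For (c), suppose that $\lambda_t<k\le t$. Then generation $r=t-k$ was dropped at some time $s\in(r,t]$, and (24) gives $2\Delta_s\ge c_{s-r}$. By (23),
$$\mathbb P(\lambda_t<k)\lesssim\frac{\log N}N\sum_{j=1}^kc_j^{-2}. \tag{25}$$
We always have $b_t\lesssim1$, and $b_t\lesssim\rho^{2k}$ on the event $\{\lambda_t\ge\min(k,t)\}$. Letting $N\to\infty$ and then $k\to\infty$ proves uniform consistency. If $c_j\ge\gamma^j$, the right side of (25) at $k=k_N$ is $\mathcal O(N^{-1/2}\log N)$. ∎

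**Proof of Theorem 3.** Lemmas 1–4 and 7 do not use the variance lower bound in Assumption 2. Apply Lemma 4 with $m_0=0$ and $m_2=\max(t-\ell_0,0)$. The estimator (5) is $\Phi_t$ divided by the average entry of $\varphi_t$. Since $\Phi_t$ is $\mathcal P$-measurable, parts (i)–(iii) and Lemma 3(i) give
$$\Phi_t=\mathbb E[\Phi_{m_2}\mid\mathcal P]=\theta\big(\mathbb E[V_{t,m_2}\mid\mathcal P]+\mathcal O(1/N)\big).$$
By part (iv), the average entry of $\varphi_t$ is $\theta(1+\mathcal O(\ell_0/N))$. Therefore
$$\tilde\sigma_t^2=\mathbb E[V_{t,m_2}\mid\mathcal P]+\mathcal O(\ell_0/N).$$
Each $D_{t,r}$ is centered given $\mathcal P$. The first claim of Lemma 7 and Jensen's inequality thus give
$$\mathbb E[V_{t,m_2}\mid\mathcal P]=\sigma_{m_2,t}^2+O_L(N^{-1/2}).$$
Finally, $0\le\sigma_t^2-\sigma_{m_2,t}^2\lesssim\rho^{2\ell_0}\le N^{-4}$. ∎

## E PROOF OF AUXILIARY RESULTS

**Proof of Proposition 2.** Write $h(x)=x$. Each kernel $R_j$ of Section B.1 has a monotone likelihood ratio, so $P_{r,s}$ preserves nondecreasing functions. If $g$ is $a$-Lipschitz, then $ah+g$ and $ah-g$ are nondecreasing. Hence
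$$|P_{r,s}g(x)-P_{r,s}g(x')|\le a\,\delta_{r,s}(x,x'),\qquad\delta_{r,s}(x,x'):=|P_{r,s}h(x)-P_{r,s}h(x')|.$$
For $t>s$, we have
$$P_{r,t}h-\pi_th=\frac{P_{r,s}g_1}{P_{r,s}g_0},\qquad g_0=M_{s+1}q_{s+1,t},\quad g_1=M_{s+1}f_{s+1,t}.$$
The function $g_0$ takes values in $[\kappa^{-2},\kappa^2]$ and is $L\kappa^2$-Lipschitz. By (10), both the supremum norm and the Lipschitz constant of $g_1$ are $\mathcal O(\rho^{t-s})$. It follows that $\delta_{r,t}\lesssim\rho^{t-s}\delta_{r,s}$.

Since $q_{r,t}$ is bounded above and below, $v_{r,t}$ is comparable to the variance of $P_{r,t}h$ under the probability measure $q_{r,t}\,d\eta_r$. That variance is in turn comparable to $\iint\delta_{r,t}^2\,d\eta_r\,d\eta_r$. Therefore $v_{r,t}\lesssim\rho^{2(t-s)}v_{r,s}$. ∎

**Proof of Proposition 3.** Take states $(x,y)\in\{\pm1\}^2$, a uniform initial law and $G_t\equiv1$. At each step, $x$ changes sign with probability $1/4$, and $y$ is redrawn uniformly. Let $h_2=x/2$, and let $h_t=y/2$ for $t\ne2$. Assumptions 1 and 2 hold, and $v_{0,2}=1/64$.

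Let $y_1,\dots,y_N$ be the second coordinates in generation $1$, with mean $\bar y$. They are independent signs, independent of the parents. Let $n_i$ be the number of siblings of particle $i$, and put $n=\sum_in_i$. Then
$$4N(V_{1,0}-V_{1,1})=W-2\bar y\sum_in_iy_i+\bar y^2n,\qquad W=\sum_{i\ne j}y_iy_j\mathbb 1\{A_1^i=A_1^j\}.$$
Since $\mathbb En_i^2\le2$, the last two terms are bounded in probability. We have $\mathbb EW=0$ and $\mathbb EW^2=2(N-1)$. Given the parents, two applications of (6), as in Lemma 2, bound the fourth moment of $W$ by $Cn^2$. Hence $\mathbb EW^4\lesssim N^2$.

By (7), $V_{1,0}<V_{1,1}$ with probability at least $c$ for all large $N$. On this event $\tau_2\ge\tau_1=1$, so
$$\hat\sigma_2^2\le\sigma_2^2-1/64+\Delta_2.$$
The claim follows from (23). ∎
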